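# Every Arm Pays for Its Own Tail in Adversarial Heavy-Tailed Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Known regret bounds for adversarial heavy-tailed bandits use one moment order $\alpha$ and one scale $\sigma$ for all arms, so the heaviest tail sets the price of every pull. We ask whether the regret incurred on an arm can be bounded by the tail of that arm alone, and show that it can. The algorithm `OwnTail` knows only the number of arms $K$. Suppose arm $j$ has $\alpha_j$-th moments at most $\sigma_j^{\alpha_j}$ and is pulled $N_j$ times in expectation. Then its regret on these pulls, against any truncated non-negative arm, is
$$\mathcal O\big(1+\sigma_j(K\log T)^{1-1/\alpha_j}N_j^{1/\alpha_j}\big).$$
The other arms, including the comparator, need only first moments, which enter inside the logarithm. In stochastic environments the factor $K$ drops asymptotically to the number of optimal arms.

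In adversarial environments the factor $K\log T$ is optimal. Moreover, any algorithm that shields bounded arms from the tails of the others has worst-case total regret $\Omega(\sigma K^{2-2/\alpha}T^{1/\alpha})$, which `OwnTail` matches up to a logarithmic factor. When only total regret matters, a second algorithm, `LooINF`, charges each suboptimal arm for its own tail with no factor $K$, and charges nothing for the tail of the best arm.

## 1. Introduction

We study the adversarial heavy-tailed multi-armed bandit (MAB) problem of Huang, Dai and Huang (2022). In each of $T$ rounds, an agent pulls one of $K$ arms and observes a loss whose distribution may change from round to round. Huang et al. make two assumptions. All losses have $\alpha$-th moment at most $\sigma^\alpha$, for one pair $(\alpha,\sigma)$ with $1<\alpha\le2$. The best arm is *truncated non-negative*: discarding its large losses never raises its mean. Under these assumptions they attain the minimax regret $\sigma K^{1-1/\alpha}T^{1/\alpha}$ without knowing $\alpha$ or $\sigma$.

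The first assumption ties the arms together. If one arm has moments only up to order $1.01$, the guarantee is almost linear in $T$, even when all other arms are bounded. This is so whether the heavy arm is the best one or is hardly ever pulled. In i.i.d. environments, index policies avoid the problem by estimating each arm separately. Adversarial algorithms compare arms through importance weighting, so the noise of one arm affects the decisions about all the others. This leads to our question.

> *In an adversarial environment, can the regret incurred on each arm be bounded in terms of that arm's own tail?*

We measure the regret incurred on arm $j$ by $\mathcal R_T(j\to k)$, the expected saving from replacing every pull of $j$ by a pull of $k$. The usual pseudo-regret is $\mathcal R_T=\sum_j\mathcal R_T(j\to i^\ast)$, where $i^\ast$ is the best arm.

**Table 1.** Guarantees for adversarial heavy-tailed MAB under truncated non-negativity. Here $H_j=(\sigma_j^{\alpha_j}/\Delta_j)^{1/(\alpha_j-1)}$, $\Delta_j$ is the gap of arm $j$, and $K_0$ is the number of optimal arms. Sums and maxima run over suboptimal arms. The first three rows need a common $(\alpha,\sigma)$ for all arms. In the last column, only `OwnTail` allows $K_0>1$. Lower-order terms and factors $e^{\mathcal O(1/(\alpha_j-1))}$ are omitted.

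| Algorithm | Tail knowledge | Adversarial | Stochastic |
|---|---|---|---|
| `HTINF` (Huang et al., 2022) | $\alpha,\sigma$ | total: $\sigma K^{1-1/\alpha}T^{1/\alpha}$ | $\sum_jH_j\log T$ |
| `AdaTINF` (Huang et al., 2022) | none | total: $\sigma K^{1-1/\alpha}T^{1/\alpha}$ | no logarithmic bound |
| `uniINF` (Chen et al., 2025) | none | total: $\tilde{\mathcal O}(\sigma K^{1-1/\alpha}T^{1/\alpha})$ | $K\max_jH_j\log T\log\frac{\sigma^\alpha}{\Delta_{\min}}$ |
| `OwnTail` (**this paper**) | none | **each arm:** $\sigma_j(K\log T)^{1-1/\alpha_j}N_j^{1/\alpha_j}$ (**optimal**) | $K_0\sum_jH_j\log T$ |
| `LooINF` (**this paper**) | none | total: $\sum_j\sigma_j(\log KT)^{1-1/\alpha_j}N_j^{1/\alpha_j}$ | $\sum_jH_j\log KT$ |

### 1.1. Our Contributions

#### 1.1.1. Regret on each arm

Our main result is the arm-by-arm bound for `OwnTail` (Theorem 4.1). For example, an arm with losses in $[0,1]$ incurs regret $\mathcal O(1+\sqrt{KN_j\log T})$ even if no other arm has a moment of order above one. The difference between the means of the two arms may change sign arbitrarily often.

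The same algorithm has logarithmic regret in stochastic environments, with or without a unique optimal arm (Theorem 4.2). Huang et al. left the case of ties open.

#### 1.1.2. Total regret

`LooINF` bounds the total regret by a sum over suboptimal arms, with $\log KT$ in place of $K\log T$ (Theorem 6.1). It removes the $\alpha$-th moment assumption on the best arm. Even under a common $(\alpha,\sigma)$, it improves the stochastic bound of `uniINF` to the rate that `HTINF` attains with known parameters.

#### 1.1.3. Lower bounds

The bound of `OwnTail` is tight up to an absolute constant. Furthermore, even a weak arm-by-arm guarantee replaces $K$ by $K^2$ in the worst-case total regret (Theorem 8.2). Hence no single algorithm has the guarantees of both `OwnTail` and `LooINF`.

### 1.2. Related Work

**Heavy-tailed losses.** Bubeck et al. (2013) introduced the stochastic problem. Genalti et al. (2024) showed that adapting to $(\alpha,\sigma)$ at no cost requires an extra assumption, and gave an adaptive index policy under the assumption of Huang et al. Genalti and Metelli (2026) treat the assumption-free case. The closest work to our question is Do and Nguyen (2026), whose index policy attains arm-specific rates under a visibility condition on an integrable optimal arm. All of these results concern i.i.d. environments.

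**Best-of-both-worlds.** Beyond Table 1, Cheng et al. (2024) remove truncated non-negativity when $(\alpha,\sigma)$ is known. From Huang et al. we borrow the skipping of large losses and the observation that skipping has a favorable sign on the comparator. Our gap-dependent bounds use the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2021). For bounded losses, Ito (2021) handled ties, and Ito et al. (2022) obtained variance-dependent bounds. `LooINF` uses a variant of the regularizer in the latter paper, with a learning-rate rule in the spirit of AdaHedge (de Rooij et al., 2014).

**Internal regret.** The quantities $\mathcal R_T(j\to k)$ are the components of internal regret. Controlling them by playing a stationary distribution derived from a potential is classical (Foster and Vohra, 1999; Hart and Mas-Colell, 2000; Cesa-Bianchi and Lugosi, 2003). Bandit algorithms for bounded losses were given by Blum and Mansour (2007) and Ito (2020). The new ingredient in `OwnTail` is a potential made of one product per arm, which keeps the cost of an arm's noise on that arm. We know of no earlier adversarial bound that depends on the tail of the replaced arm alone.

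## 2. Notations

We write $[n]=\{1,\dots,n\}$, $\triangle_{[K]}$ for the probability simplex, $\mathbf e_i$ for its vertices, and $\mathbb 1[\cdot]$ for an indicator. The Bregman divergence of a convex function $\psi$ is $B_\psi(z,x)=\psi(z)-\psi(x)-\psi'(x)(z-x)$. A sum $\sum_{t:i_t=j}$ runs over the rounds $t\le T$ in which arm $j$ is pulled.

## 3. Problem Setting

There are $K\ge2$ arms. The losses $\ell_{t,i}$ are independent, and their distributions are fixed in advance, with means $\mu_{t,i}$. In round $t$ the agent computes $x_t\in\triangle_{[K]}$ from the history $\mathcal F_{t-1}$, draws $i_t\sim x_t$, and observes the scalar $\ell_t=\ell_{t,i_t}$. Only one assumption is imposed on all arms.

**Assumption 3.1 (Finite means).** There is a number $m$, unknown to the agent, such that $\mathbb E|\ell_{t,i}|\le m$ for all $t$ and $i$.

**Definition 3.2 (Tail parameters).** Arm $j$ has tail parameters $(\alpha_j,\sigma_j)$, where $1<\alpha_j\le2$ and $\sigma_j>0$, if $\mathbb E|\ell_{t,j}|^{\alpha_j}\le\sigma_j^{\alpha_j}$ for all $t$.

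An arm may have many such pairs or none. Our bounds hold for all valid pairs simultaneously.

**Definition 3.3 (Regret).** Let $N_j=\mathbb E\sum_{t\le T}x_{t,j}$, and define
$$\mathcal R_T(j\to k)=\mathbb E\sum_{t=1}^Tx_{t,j}(\mu_{t,j}-\mu_{t,k}),\qquad \mathcal R_T=\max_{k}\sum_{j}\mathcal R_T(j\to k).$$
An arm attaining the maximum is denoted by $i^\ast$.

### 3.1. Stochastically Constrained Environments

An environment is *stochastically constrained* with gaps $\Delta_j\ge0$ if $\mu_{t,j}-\mu_{t,i^\ast}\ge\Delta_j$ for all $t$ and $j$. This includes *stochastic* environments, in which the distributions do not depend on $t$ and we take $\Delta_j=\mu_{1,j}-\mu_{1,i^\ast}$. Let $K_0$ be the number of arms with $\Delta_j=0$, counting $i^\ast$. For $\Delta_j>0$, put $H_j=(\sigma_j^{\alpha_j}/\Delta_j)^{1/(\alpha_j-1)}$.

### 3.2. Adversarial Environments

An *adversarial* environment has no constraint on how the distributions change. In both kinds of environment, we compete against arms of the following type.

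**Definition 3.4 (Huang et al., 2022).** Arm $k$ is *truncated non-negative* if $\mathbb E\big[\ell_{t,k}\mathbb 1[|\ell_{t,k}|>r]\big]\ge0$ for all $t$ and all $r\ge0$.

Every arm with non-negative losses qualifies.

Both of our algorithms choose $\mathcal F_{t-1}$-measurable thresholds $r_{t,i}>0$ and use the skipped loss $\tilde\ell_t=\ell_t\mathbb 1[|\ell_t|\le r_{t,i_t}]$. Write $\mu'_{t,i}=\mathbb E[\ell_{t,i}\mathbb 1[|\ell_{t,i}|\le r_{t,i}]\mid\mathcal F_{t-1}]$. Then
$$|\mu'_{t,i}|\le m\ \text{ for every arm } i,\qquad \mu'_{t,k}\le\mu_{t,k}\ \text{ for every truncated non-negative arm }k.\tag{1}$$

## 4. Arm-by-Arm Algorithm: `OwnTail`

The algorithm keeps a *balance* $S_{jk}$ for each ordered pair of distinct arms. It equals $1$, plus the *rebates* granted to arm $j$, minus the estimated regret of $j$ against $k$. An arm receives a rebate only when it is pulled. The task is to keep all balances positive while granting each arm no more than its own losses justify.

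**Algorithm 1: `OwnTail`**

**Input:** number of arms $K$. Initialize $S_{jk}=1$ for $j\ne k$, and $A_j=0$ for all $j$.

For $t=1,2,\dots$:

1. Compute
$$\gamma_j=\frac{e^{A_j/50}}{\prod_{k\ne j}S_{jk}S_{kj}},\qquad w_{jk}=\frac{\gamma_j+\gamma_k}{S_{jk}},\qquad W_j=\sum_{k\ne j}w_{jk},\qquad r_{t,j}=\frac{\gamma_j}{21W_j}.$$
2. Let $x_t\in\triangle_{[K]}$ solve $x_{t,j}W_j=\sum_{k\ne j}x_{t,k}w_{kj}$ for all $j$.
3. Pull $i=i_t\sim x_t$ and observe $\ell_t$. Set
$$\tilde\ell_t=\ell_t\mathbb 1[|\ell_t|\le r_{t,i}],\qquad a_t=\min\{1,\ell_t^2/r_{t,i}^2\},\qquad c_t=a_tr_{t,i}.$$
4. Add $a_t$ to $A_i$. For every $k\ne i$, update
$$S_{ik}\gets S_{ik}+c_t-\tilde\ell_t,\qquad S_{ki}\gets S_{ki}+\tilde\ell_t\,x_{t,k}/x_{t,i}.$$

Lemma 5.1 below shows that the balances stay positive. Step 2 therefore asks for the stationary distribution of a continuous-time Markov chain with positive rates $w_{jk}$, which is unique and has positive entries.

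The rebate is $c_t$. We call $A_j$ the *activity* of arm $j$. It measures how often the arm's losses have been comparable to, or larger than, its threshold.

**Theorem 4.1 (Performance of `OwnTail`).** Let Assumption 3.1 hold, let $T\ge1$, and put $D=100K\ln(2+6mT)$. For every arm $j$ with tail parameters $(\alpha_j,\sigma_j)$ and every truncated non-negative arm $k$,
$$\mathcal R_T(j\to k)\le1+2\sigma_jD^{1-1/\alpha_j}N_j^{1/\alpha_j}.$$

Suppose $i^\ast$ is truncated non-negative and the other arms share parameters $(\alpha,\sigma)$. Summing over $j$ and applying Hölder's inequality gives
$$\mathcal R_T\le K+2\sigma(KD)^{1-1/\alpha}T^{1/\alpha}.\tag{2}$$
If every arm satisfies both conditions, the same bound holds for the swap pseudo-regret $\sum_j\max_k\mathcal R_T(j\to k)$.

**Theorem 4.2 (Gap-dependent performance of `OwnTail`).** Let Assumption 3.1 hold in a stochastically constrained environment. Suppose $i^\ast$ is truncated non-negative and every arm with a positive gap has tail parameters. Then, whenever $\Delta_j>0$,
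$$\mathcal R_T(j\to i^\ast)\le100\cdot8^{1/(\alpha_j-1)}K_0H_j\ln T+\mathcal O(\ln\ln T).$$
The last term depends on the instance and is made explicit in (8) and (9). In a stochastic environment, $\mathcal R_T$ is the sum of the left-hand sides over the arms with $\Delta_j>0$.

## 5. Regret Analysis of `OwnTail`

We first show that $\sum_j\gamma_j$ never increases. This bounds the activity of each arm by the logarithms of the balances it takes part in. Hölder's inequality then turns activity into regret.

### 5.1. To Control the Potential

**Lemma 5.1.** For every sequence of observations, each round multiplies each balance by a factor in $[6/7,8/7]$ and does not increase $\sum_j\gamma_j$.

*Proof.* Fix a round that starts with positive balances, let $i$ be the pulled arm, and drop the index $t$. For $k\ne i$, the relative changes of $S_{ik}$ and $S_{ki}$ are
$$u_k=\frac{c-\tilde\ell}{S_{ik}},\qquad v_k=\frac{\tilde\ell\,x_k}{x_iS_{ki}}.$$
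No other balance changes. The definition of $W_i$ and the stationarity of $x$ give
$$\sum_{k\ne i}\frac{\gamma_i+\gamma_k}{S_{ik}}=W_i=\sum_{k\ne i}\frac{(\gamma_i+\gamma_k)x_k}{x_iS_{ki}}.\tag{3}$$
Hence the loss cancels to first order:
$$\sum_{k\ne i}(\gamma_i+\gamma_k)(u_k+v_k)=cW_i=\frac{a\gamma_i}{21}.\tag{4}$$

Put $s_k=|u_k|+|v_k|$ and $s=\sum_{k\ne i}s_k$. Both $|\tilde\ell|$ and $c$ are at most $r_i\sqrt a$, so (3) also gives
$$\sum_{k\ne i}(\gamma_i+\gamma_k)s_k=\big(|c-\tilde\ell|+|\tilde\ell|\big)W_i\le\frac{\sqrt a\,\gamma_i}{7}.\tag{5}$$
In particular $s\le\sqrt a/7\le1/7$, which proves the first claim.

For the second claim, update the balances first and $A_i$ afterwards. Updating the balances divides $\gamma_k$ by $(1+u_k)(1+v_k)$ for each $k\ne i$, and divides $\gamma_i$ by the product of all these factors. By Lemma A.1, the sum $\sum_j\gamma_j$ changes by at most
$$-\sum_{k\ne i}(\gamma_i+\gamma_k)(u_k+v_k)+\frac76\Big(\gamma_is^2+\sum_{k\ne i}\gamma_ks_k^2\Big).$$
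The last bracket is at most $s\sum_{k\ne i}(\gamma_i+\gamma_k)s_k\le a\gamma_i/49$ by (5). With (4), the change is at most
$$-\frac{a\gamma_i}{21}+\frac{a\gamma_i}{42}=-\frac{a\gamma_i}{42}.$$

At this point the weight of arm $i$ is at most $7\gamma_i/6$, again by Lemma A.1. Updating $A_i$ multiplies it by $e^{a/50}$. This factor is at most $1+a/49$, by convexity and $e^{1/50}\le50/49$. The update therefore adds at most $a\gamma_i/42$, and the total change is non-positive. ∎

### 5.2. To Control the Activity

From now on, $S_{jk}$ and $A_j$ denote the values after round $T$.

**Lemma 5.2.** For every arm $j$,
$$\mathbb EA_j\le D_j:=50\Big[\ln K+(K-1)\ln(1+3mN_j)+\sum_{k\ne j}\ln(1+3mN_k)\Big]\le D.$$

*Proof.* Initially $\sum_j\gamma_j=K$, so Lemma 5.1 gives $\gamma_j\le K$ at all times. Taking logarithms,
$$A_j\le50\Big[\ln K+\sum_{k\ne j}(\ln S_{jk}+\ln S_{kj})\Big].$$
By Lemma 5.1, for fixed $T$ the balances, their increments and their logarithms are bounded random variables. Since $x_{t,k}>0$, the term $\mathbb 1[i_t=k]\,\tilde\ell_tx_{t,j}/x_{t,k}$ has conditional mean $x_{t,j}\mu'_{t,k}$. Therefore
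$$\mathbb ES_{jk}=1+\mathbb E\sum_{t:i_t=j}(c_t-\tilde\ell_t)+\mathbb E\sum_{t=1}^Tx_{t,j}\mu'_{t,k}.\tag{6}$$
We have $c_t\le|\ell_t|$ and $|\tilde\ell_t|\le|\ell_t|$, so (1) and (6) give $\mathbb ES_{jk}\le1+3mN_j$. Jensen's inequality now yields $\mathbb EA_j\le D_j$. Finally, $D_j\le D$ because $N_k\le T$ for every $k$ and $\ln K\le2K\ln2$. ∎

### 5.3. Combining All Parts

**Adversarial case (Theorem 4.1).** Assume $j\ne k$, since otherwise the regret is zero. By (1), (6) and $S_{jk}>0$,
$$\mathcal R_T(j\to k)\le\mathbb E\sum_{t:i_t=j}\ell_t-\mathbb E\sum_{t=1}^Tx_{t,j}\mu'_{t,k}\le1+\mathbb E\sum_{t:i_t=j}(c_t+\ell_t-\tilde\ell_t).$$
If the loss is kept, the last summand equals $|\ell_t|\sqrt{a_t}$. If it is skipped, then $a_t=1$ and the summand is at most $2|\ell_t|$. Since $a_t\le1$ and $1-1/\alpha_j\le1/2$, in both cases the summand is at most $2|\ell_t|a_t^{1-1/\alpha_j}$. Hölder's inequality and Lemma 5.2 give
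$$\mathcal R_T(j\to k)\le1+2\Big(\mathbb E\sum_{t:i_t=j}|\ell_t|^{\alpha_j}\Big)^{1/\alpha_j}(\mathbb EA_j)^{1-1/\alpha_j}\le1+2\sigma_jD_j^{1-1/\alpha_j}N_j^{1/\alpha_j}.\tag{7}$$
The theorem follows from $D_j\le D$. ∎

**Stochastically constrained case (Theorem 4.2).** Let $\Delta_j>0$ and put $\bar H_j=8^{1/(\alpha_j-1)}H_j$. Applying Lemma A.2 with $\kappa=2\sigma_j$ to (7) gives
$$\mathcal R_T(j\to i^\ast)\le1+\Delta_jN_j/2+\bar H_jD_j.$$
Since $\Delta_jN_j\le\mathcal R_T(j\to i^\ast)$, this rearranges to
$$\Delta_jN_j\le\mathcal R_T(j\to i^\ast)\le2+2\bar H_jD_j.\tag{8}$$

Using $D_j\le D$ in (8), every arm with a positive gap satisfies
$$N_j\le\bar N:=\max_{k:\Delta_k>0}\frac{2+2\bar H_kD}{\Delta_k}=\mathcal O(\ln T).$$
Substitute this back into the definition of $D_j$, and use $N_k\le T$ only for the $K_0$ arms with zero gap:
$$D_j\le50\big[K_0\ln(1+3mT)+\ln K+2K\ln(1+3m\bar N)\big].\tag{9}$$
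Inequalities (8) and (9) prove the theorem. ∎

## 6. Leave-One-Out Algorithm: `LooINF`

We now ask only for a bound on the total regret. `LooINF` is a Follow-the-Regularized-Leader (FTRL) algorithm with one regularization weight per arm. For $T\ge2$, set
$$\eta=(KT)^{-2},\qquad L=\ln(1/\eta),\qquad\psi(z)=-\ln z+(1-z)\ln(1-z)+2L(1-z)+\eta.$$
The function $\psi$ is convex on $(0,1)$. It nearly vanishes as $z\to1$, so the weight of the comparator costs almost nothing. Its linear term ensures that raising an arm's weight pays for the instability caused by that arm's noise.

**Algorithm 2: `LooINF`**

**Input:** $K$ and $T$. Initialize $\beta_j=\eta$ and $G_j=0$ for all $j$.

For $t=1,\dots,T$:

1. Let $x_t$ minimize $F_t(z)=\sum_j\big(G_jz_j+\beta_j\psi(z_j)\big)$ over $\triangle_{[K]}$. Set $r_{t,j}=\beta_j/6$.
2. Pull $i=i_t\sim x_t$ and observe $\ell_t$. Set $\tilde\ell_t=\ell_t\mathbb 1[|\ell_t|\le r_{t,i}]$ and $b_t=\min\{|\ell_t|,\ell_t^2/r_{t,i}\}$.
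3. Update $G_i\gets G_i+\tilde\ell_t/x_{t,i}$ and $\beta_i\gets\beta_i+b_t/L$.

**Theorem 6.1 (Performance of `LooINF`).** Let Assumption 3.1 hold. Suppose $i^\ast$ is truncated non-negative and every other arm has tail parameters.

1. In adversarial environments,
$$\mathcal R_T\le8\sum_{j\ne i^\ast}\sigma_j(7L)^{1-1/\alpha_j}N_j^{1/\alpha_j}+\frac{3(1+m)}T.$$
2. In stochastically constrained environments with $K_0=1$,
$$\mathcal R_T\le14L\sum_{j\ne i^\ast}128^{1/(\alpha_j-1)}H_j+\frac{6(1+m)}T.$$

If the suboptimal arms share $(\alpha,\sigma)$, the main term in the first bound is $\mathcal O(\sigma(K\log KT)^{1-1/\alpha}T^{1/\alpha})$, whatever the tail of the best arm.

## 7. Analysis of `LooINF`

Let $C_j=\sum_{t:i_t=j}b_t$, so that the final weight of arm $j$ is $\eta+C_j/L$. Note that $L\ge2$ and $K\eta\le1/2$. We use three bounds on $\psi$:
$$\psi(z)\ge L(1-z),\qquad\psi(\eta)\le3L,\qquad\psi\big(1-(K-1)\eta\big)\le3LK\eta.\tag{10}$$
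The first follows from $v\ln v+Lv\ge-e^{-L-1}$ for $v>0$. The other two follow by dropping the negative term $(1-z)\ln(1-z)$ and using $-\ln(1-v)\le2v$ for $0\le v\le1/2$.

**Lemma 7.1.** $\mathcal R_T\le4\sum_{j\ne i^\ast}\mathbb EC_j+3(1+m)/T$.

*Proof.* Fix a round with pulled arm $i$, and let $g=\tilde\ell_t/\beta_i$, with $\beta_i$ taken before the update. Then $|g|\le1/6$ and $b_t\ge6\beta_ig^2$.

The term $-\ln z$ places $x_t$ in the relative interior of the simplex. For any $z$ in this interior, first-order optimality gives $F_t(z)-F_t(x_t)\ge\beta_iB_\psi(z_i,x_{t,i})$. Also,
$$F_{t+1}(z)=F_t(z)+\tilde\ell_tz_i/x_{t,i}+b_t\psi(z_i)/L.$$
By (10) and Lemma A.3,
$$F_{t+1}(z)-F_t(x_t)\ge\tilde\ell_t+\beta_i\Big[B_\psi(z_i,x_{t,i})+g\,\frac{z_i-x_{t,i}}{x_{t,i}}+6g^2(1-z_i)\Big]\ge\tilde\ell_t.$$
Since $F_1\ge0$, telescoping gives $\sum_t\tilde\ell_t\le F_{T+1}(y)$ for every $y\in\triangle_{[K]}$.

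Choose $y$ with $y_j=\eta$ for all $j\ne i^\ast$, so that $\|y-\mathbf e_{i^\ast}\|_1\le2K\eta$. We have $\mathbb E\tilde\ell_t=\mathbb E\langle x_t,\mu_t'\rangle$, and the final value of $G_j$ has mean $\mathbb E\sum_t\mu'_{t,j}$. Taking expectations and using (1), (10) and $\mathbb EC_{i^\ast}\le mT$,
$$\mathbb E\sum_t\langle x_t-\mathbf e_{i^\ast},\mu'_t\rangle\le3\sum_{j\ne i^\ast}\mathbb EC_j+3LK\eta+5K\eta mT\le3\sum_{j\ne i^\ast}\mathbb EC_j+\frac{3(1+m)}T.$$

It remains to bound the skipping gap $\mathbb E\sum_t\langle x_t-\mathbf e_{i^\ast},\mu_t-\mu'_t\rangle$. Its $i^\ast$-th coordinate is non-positive by (1). Each other coordinate $j$ contributes $\mathbb E\sum_{t:i_t=j}(\ell_t-\tilde\ell_t)$. This is at most $\mathbb EC_j$, because $b_t=|\ell_t|$ in skipped rounds. ∎

**Lemma 7.2.** If arm $j$ has tail parameters $(\alpha_j,\sigma_j)$, then $\mathbb EC_j\le2\sigma_j(7L)^{1-1/\alpha_j}N_j^{1/\alpha_j}$.

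*Proof.* Fix $\rho>0$ and consider the pulls of $j$. If $r_{t,j}\ge\rho$ or $|\ell_t|\ge\rho$, then
$$b_t\le\min\{|\ell_t|,\ell_t^2/\rho\}\le|\ell_t|^{\alpha_j}\rho^{1-\alpha_j}.$$
At the last of the remaining pulls, we have $b_t<\rho$ and $\beta_j<6\rho$. The second inequality shows that all earlier pulls of $j$ contribute less than $6L\rho$. Hence the remaining pulls contribute at most $7L\rho$ in total, and
$$\mathbb EC_j\le7L\rho+\sigma_j^{\alpha_j}\rho^{1-\alpha_j}N_j.$$
Take $\rho=\sigma_j(N_j/(7L))^{1/\alpha_j}$. ∎

**Proof of Theorem 6.1.** The two lemmas give the first statement. For the second, apply Lemma A.2 to each summand with $\kappa=8\sigma_j$ and $Q=7L$. Then use $\sum_j\Delta_jN_j\le\mathcal R_T$ and rearrange. ∎

## 8. Lower Bounds

Call an environment *admissible* if its losses are bounded and non-negative, with means at most $1$. In such an environment $m=1$ is valid and every arm is truncated non-negative. Our lower bounds apply to every algorithm with the following weak arm-by-arm guarantee, even one that knows $T$.

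**Definition 8.1.** An algorithm is *$\theta$-local* at horizon $T$ if, in every admissible environment, $\mathcal R_T(j\to k)\le T^\theta$ for every arm $j$ with losses in $[0,1]$ and every arm $k$.

By Theorem 4.1, `OwnTail` is $2/3$-local once $T$ exceeds a fixed power of $K$.

**Theorem 8.2.** There is an absolute constant $C$ with the following property. Let $K\ge3$, $0\le\theta<1$, $T\ge K^{C/(1-\theta)}$ and $1<\alpha\le2$, and fix a $\theta$-local algorithm.

1. Put $Q=(1-\theta)K\ln T/72$. For every $p\in[T^{-1/2},1]$, there are an admissible environment and arms $j,k$ such that $j$ has tail parameters $(\alpha,\sigma)$ with $\sigma=p^{1/\alpha-1}$, $N_j\ge Q/p$, and
$$\mathcal R_T(j\to k)\ge\tfrac12\sigma Q^{1-1/\alpha}N_j^{1/\alpha}.$$
2. For some $\sigma\ge1$, there is an admissible environment in which all arms have tail parameters $(\alpha,\sigma)$ and
$$\mathcal R_T\ge\tfrac1{50}\sigma K^{2-2/\alpha}T^{1/\alpha}.$$

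The first statement matches Theorem 4.1. The second matches (2) up to a logarithmic factor, and exceeds the bound of Theorem 6.1 when $K$ is large and $T$ is polynomial in $K$. It also shows that, for large $K$ and $T$, an algorithm with the minimax guarantee of `AdaTINF` cannot be $\theta$-local for any fixed $\theta<1$.

### 8.1. The Environment

Let
$$M=\lfloor(K-1)/2\rfloor\ge K/4,\qquad P=\lfloor T/M\rfloor,\qquad U=T^\theta,\qquad\delta=(MU/T)^{1/3}.$$
For large $C$ we have $\delta\le1/4$, and so $U=\delta^3T/M\le\delta T/16$. Divide the first $MP$ rounds into $M$ consecutive phases of length $P$. Given $p\in(0,1]$, there are three kinds of arms.

- The *reference* arm $o$ always has loss $1/2$.
- For $q\in[M]$, *champion* $q$ has loss $1/2+\delta^2$ before phase $q$, loss $1/2-\delta$ during it, and loss $1$ afterwards.
- Each of the remaining $M'\ge M$ arms is a *decoy*. Its loss is $1/p$ with probability $p$ and $0$ otherwise.

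Locality forces the agent to play each champion during its phase. The agent must then test every decoy again, because the new champion has accumulated almost no advantage over the decoys on its own pulls.

**Lemma 8.3.** Let $Z$ be an integer with $5\delta T\le Z\le P/16$, and put $n=\lfloor\log_{16}(P/Z)\rfloor$. In each phase, the expected number of decoy pulls is at least $\min\{Z,M'n/(2p)\}$.

*Proof.* Replacing all losses after round $t$ by zero shows that the locality bound $U$ holds at every time $t\le T$. We apply it three times.

- The bound on $\mathcal R_{(q-1)P}(q\to o)$ shows that champion $q$ has at most $U/\delta^2=\delta T/M$ expected pulls before its phase.
- The bound on $\mathcal R_T(q\to o)$ shows that it has at most $2(U+\delta P)\le3\delta T/M$ expected pulls after its phase.
- The bound on $\mathcal R_{qP}(o\to q)$ shows that $o$ has at most $(U+\delta^2T)/\delta\le2\delta T$ expected pulls during phase $q$.

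So during phase $q$, the reference arm and the other champions together have at most $5\delta T\le Z$ expected pulls. Suppose the decoys have fewer than $Z$, since otherwise we are done. Then the expected number of rounds of the phase in which $q$ is not pulled is at most $2Z$.

Fix a decoy $d$ and $s\in\{Z,16Z,\dots,16^{n-1}Z\}$. Let $I$ consist of rounds $s+1,\dots,16s$ of the phase, and let $Y$ count the pulls of $q$ in $I$. Form a second admissible environment, with expectation $\mathbb E'$, by setting the losses of $d$ to zero on $I$.

Before $I$, champion $q$ has at most $\delta T/M+s\le1.2s$ expected pulls, each with $\mu_{t,q}-\mu_{t,d}\ge-3/4$. On $I$, this difference is at least $1/4$ in the second environment. Locality for the pair $(q,d)$ at the end of $I$ therefore gives
$$\tfrac14\mathbb E'Y-0.9s\le U\le s/80,$$
and hence $\mathbb E'Y\le4s$.

Let $\mathcal G$ be the event that, in the original environment, no pull of $d$ in $I$ returns a non-zero loss. Run the algorithm in both environments with the same randomness. On $\mathcal G$ the two runs coincide, so
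$$4s\ge\mathbb E'Y\ge\mathbb E\big[Y\mathbb 1[\mathcal G]\big]\ge15s\Pr(\mathcal G)-2Z.$$
As $Z\le s$, this gives $\Pr(\mathcal G)\le2/5$. On the other hand, $1-\Pr(\mathcal G)$ is at most $p$ times the expected number of pulls of $d$ in $I$. That number is therefore at least $1/(2p)$. Summing over the $n$ disjoint blocks and the $M'$ decoys proves the lemma. ∎

### 8.2. Proof of Theorem 8.2

**Statement 1.** Take $Z=\lceil5\delta T\rceil$, so that $T^{2/3}\le Z\le6\delta T$. Then
$$P/Z\ge T^{(1-\theta)/3}/(12M^{4/3}).$$
Since $3\ln16<9$, a large enough $C$ ensures both
$$n\ge(1-\theta)\ln T/9\ge1\qquad\text{and}\qquad M'n/(2p)\le K\sqrt T\ln T\le Z.$$
Summing Lemma 8.3 over the phases and averaging over the decoys, some decoy $j$ has $N_j\ge Mn/(2p)\ge Q/p$. Its $\alpha$-th moment is $p^{1-\alpha}=\sigma^\alpha$, and
$$\mathcal R_T(j\to o)=\tfrac12N_j\ge\tfrac12(Q/p)^{1-1/\alpha}N_j^{1/\alpha}=\tfrac12\sigma Q^{1-1/\alpha}N_j^{1/\alpha}.$$

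**Statement 2.** Take $Z=\lfloor P/16\rfloor$ and $p=M/(2Z)$. For large $C$, we have $p\le1$ and $Z\ge T/(17M)\ge5\delta T$. Lemma 8.3 gives at least $MZ\ge T/17$ expected decoy pulls in total.

Relative to $o$, a decoy pull costs $1/2$ and any other pull gains at most $\delta$. So, for large $C$,
$$\mathcal R_T\ge T/34-\delta T\ge T/35.$$
All arms have tail parameters $(\alpha,\sigma)$ with $1\le\sigma=p^{1/\alpha-1}\le(2T/K^2)^{1-1/\alpha}$. Hence
$$\sigma K^{2-2/\alpha}T^{1/\alpha}\le\sqrt2\,T\le50\,\mathcal R_T.\qquad∎$$

## 9. Conclusion

Against a truncated non-negative comparator, the arms of an adversarial bandit need not share a moment condition. Each arm can be charged for its own tail, with no knowledge of any tail. The optimal factor for doing so arm by arm is $K\log T$, and a logarithmic factor suffices when only the sum matters.

Two points remain open. We do not know whether the factor $K_0$ in Theorem 4.2 is necessary. We also do not know whether the logarithmic gap between (2) and Theorem 8.2 can be closed.

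## A. Auxiliary Lemmas

**Lemma A.1.** If real numbers $z_1,\dots,z_n$ satisfy $s=\sum_l|z_l|\le1/7$, then
$$\prod_l(1+z_l)^{-1}\le1-\sum_lz_l+\tfrac76s^2\le\tfrac76.$$

*Proof.* Expand each factor as a geometric series. The terms of total degree $d$ sum to at most $s^d$ in absolute value, and $\sum_{d\ge2}s^d=s^2/(1-s)\le7s^2/6$. The second inequality follows from $1+s+7s^2/6\le7/6$. ∎

**Lemma A.2.** For $\kappa,Q,\Delta>0$, $N\ge0$ and $\alpha>1$,
$$\kappa Q^{1-1/\alpha}N^{1/\alpha}\le\frac{\Delta N}2+Q\Big(\frac{2\kappa^\alpha}\Delta\Big)^{1/(\alpha-1)}.$$

*Proof.* The left side is the geometric mean of the two terms on the right, with weights $1/\alpha$ and $1-1/\alpha$. ∎

**Lemma A.3.** Let $\psi$ be as in Section 6. For $x,z\in(0,1)$ and $|g|\le1/6$,
$$B_\psi(z,x)+g\,\frac{z-x}x+6g^2(1-z)\ge0.$$

*Proof.* Let $f(q)=q-1-\ln q\ge0$, and put $q_1=z/x$ and $q_2=(1-x)/(1-z)$. Direct computation gives
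$$B_\psi(z,x)=f(q_1)+(1-z)f(q_2),\qquad\frac{z-x}x=q_1-1=\frac{(1-z)(q_2-1)}x.$$
For $|h|\le1/2$, minimizing over $q>0$ shows that
$$f(q)+h(q-1)\ge\ln(1+h)-h\ge-h^2.\tag{11}$$
There are three cases.

- If $x>1/2$, apply (11) to $q_2$ with $h=g/x$. The first two terms of the claim sum to at least $-4g^2(1-z)$.
- If $x\le1/2$ and $z\le3/4$, apply (11) to $q_1$ with $h=g$. The first two terms sum to at least $-g^2$, and the third is at least $3g^2/2$.
- If $x\le1/2$ and $z>3/4$, then $q_1>3/2$. The ratio $\ln q/(q-1)$ is decreasing and is below $5/6$ at $q=3/2$. Hence $f(q_1)\ge(q_1-1)/6\ge|g|(q_1-1)$, and the first two terms have a non-negative sum. ∎
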